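# Exact low-brightness minimax risk for quartic Gaussian energy with unknown displacement and any number of modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the quartic energy $F=\langle \hat n(\hat n-1)\rangle$ of a Gaussian state from $N$ copies, under squared relative loss and with arbitrary collective measurements. The state has finitely many modes and total occupation at least $a\le1$. Its displacement carries at most a prescribed fraction of the occupation, and that fraction may be one. If $f$ is the least value of $F$ on this family, we prove that the minimax risk is $(1+\sqrt{2Nf})^{-2}(1+O(\sqrt a))$. The remainder is uniform in $N$, in the number of modes and in the fraction, and its order is optimal. The formula was previously known as a limit for one centered mode. With unrestricted displacement, the critical budget moves from $a^{-2}$ to $a^{-3}$, and the risk tends to $(1+2\sqrt{2\lambda})^{-2}$ when $a\to0$ and $Na^3\to\lambda$. For one such mode, Gaussian measurements need order $a^{-4}$ copies, so the constant-factor quantum advantage of the centered model becomes unbounded. For one mode and a fixed fraction below one, we also prove that adaptive single-copy measurements cannot reach the critical curve.

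**Keywords.** Gaussian quantum states; quartic energy; minimax estimation; relative loss; antibunching.
**MSC 2020.** 62C20, 62F12, 81P50.

## 1 Introduction

For an optical field with total photon number $\hat n$, the normally ordered quartic energy

$$F=\langle \hat n(\hat n-1)\rangle$$

counts photon pairs. Schubr [12] found its limiting minimax relative risk for one centered Gaussian mode with occupation at least $a$. As $a\to0$ and $Na^2\to\lambda$, the risk tends to $\rho(\lambda)=(1+2\sqrt\lambda)^{-2}$. When $Na^2\to\infty$, heterodyne detection is worse by a factor of sixteen.

Centering matters in that result, because it forces $F\ge2a^2$. A displacement can interfere destructively with squeezing and reduce $F$ to order $a^3$. It is then unclear whether the curve, the critical budget or the comparison with heterodyne survives.

We show that one law covers centered and displaced states in every dimension. If $f$ denotes the least value of $F$ on the family, then

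$$R_Q=\frac{1+O(\sqrt a)}{(1+\sqrt{2Nf})^2}\qquad(0<a\le1),\tag{1}$$

with an absolute implied constant and no relation imposed between $N$ and $a$. The model of [12] has $f=2a^2$. The family of all Gaussian states with occupation at least $a$ has $f\sim4a^3$, whatever the number of modes. Thus the curve survives and the budget changes. The comparison with heterodyne changes more: for one mode with unrestricted displacement and $a^{-3}\ll N\ll a^{-4}$, the quantum risk tends to zero while the risk of every Gaussian protocol has lower limit at least one.

Both halves of the proof are finite-sample arguments. For the lower bound, we squeeze a minimizer of $F$ in a direction that keeps the whole orbit in the family. The target has second derivative at least two along this orbit, and an information inequality then gives the curve. For the upper bound, we shrink a four-copy U-statistic toward $2f$. Its variance is controlled by the excess $F-f$, with constants independent of the dimension.

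**Relation to earlier work.** The curve $\rho$ and the affine equalizer identity are due to [12]. That paper builds on an unbiased observable for the centered mode, which it takes from [13]. Its proof uses a Poisson limit experiment and a photon-counting pilot, and we need neither. The new statements here are the uniform law (1) with its sharp remainder, the displaced and multimode critical curves, and the two separations from restricted measurements.

Gaussian antibunching is well known. Lemonde, Didier and Clerk [9] give the single-mode optimum $g^{(2)}(0)\approx4|\alpha|^2$, which is the origin of the floor $4a^3$. Deriving minimax bounds from the Cramér–Rao differential inequality goes back to Hodges and Lehmann [8]. Our integrated version belongs with the weighted and augmented van Trees inequalities [6, 14], and we claim no novelty for it. The quantum Hoeffding decomposition is due to Guţă and Butucea [7]; see also [4] for the efficiency of quantum U-statistics.

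The simulation of Gaussian measurements by Wigner samples [10] was used for tomography lower bounds in [3]. The weakness of Gaussian readout for small added noise is also known in metrology [5]. Advantages of entangled over single-copy measurements for Gaussian tomography appear in [2, 11]. Those concern trace distance and a growing number of modes, whereas our single-copy gap concerns one functional of one mode.

## 2 Experiment and main results

Let $b_1,\dots,b_d$ be annihilation operators and $\hat n=\sum_i b_i^\dagger b_i$. A Gaussian state $\varrho$ is determined by

$$\alpha_i=\langle b_i\rangle,\qquad M_{ij}=\langle\beta_j^\dagger\beta_i\rangle,\qquad C_{ij}=\langle\beta_i\beta_j\rangle,\qquad \beta=b-\alpha.$$

The physical triples are those with $M\succeq0$, $C=C^T$ and

$$M\succeq C(\mathbb 1+\overline M)^{-1}C^*.\tag{2}$$

In particular, $M\succeq CC^*$ is sufficient. Put

$$x=|\alpha|^2,\quad m=\operatorname{tr}M,\quad t=\langle\hat n\rangle=x+m,\quad \Gamma=M+\alpha\alpha^*,\quad S=C+\alpha\alpha^T.$$

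Write $\|\cdot\|$ for the Hilbert–Schmidt norm. Wick's formula gives

$$F=t^2+\|\Gamma\|^2+\|S\|^2-2x^2=\|S\|^2+m^2+2xm+\|M\|^2+2\alpha^*M\alpha.\tag{3}$$

From (2) and (3),

$$CC^*\preceq(1+m)M,\qquad \|C\|^2\le m(1+m),\qquad F\ge\|S\|^2+tm.\tag{4}$$

Given $d\ge1$, $\eta\in[0,1]$ and $0<a\le1$, define

$$\mathcal G=\{\varrho\text{ Gaussian on }d\text{ modes}:\ t\ge a,\ x\le\eta t\},\qquad f=\min_{\mathcal G}F.\tag{5}$$

Lemma 4.1 shows that the minimum exists and is positive. The case $\eta=0$ is the centered family, and $\eta=1$ places no restriction on the displacement. Neither occupation nor squeezing is bounded above. The quantum minimax risk is

$$R_Q=\inf_Y\sup_{\varrho\in\mathcal G}\mathbb E_\varrho\,(Y/F-1)^2,\tag{6}$$

where $Y$ is the real outcome of any POVM on $N$ copies, with any bias. Throughout, $c$ denotes an absolute constant that may change between occurrences.

**Theorem 2.1** (Uniform minimax law). *For all $N,d\ge1$, $\eta\in[0,1]$ and $0<a\le1$,*

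$$\frac1{(1+2a)^2}\ \le\ \frac{R_Q}{\rho(Nf/2)}\ \le\ 1+c\sqrt a,\qquad \rho(Nf/2)=\frac1{(1+\sqrt{2Nf})^2}.\tag{7}$$

*The term $c\sqrt a$ cannot be replaced by a uniform $o(\sqrt a)$, even for $d=1$.*

To make the floor explicit, set

$$\psi_d(\eta)=1+\frac1d-2\eta^2+\frac d{d-1}\Bigl(\eta-\frac1d\Bigr)_+^2,\tag{8}$$

omitting the last term when $d=1$. This is positive for $\eta<1$ and zero at $\eta=1$.

**Corollary 2.2** (Critical curves). *Let $a\to0$ and $\lambda\in[0,\infty)$.*

*(i) Fix $d$ and $\eta<1$. If $Na^2\to\lambda$, then $R_Q\to\rho(\lambda\psi_d(\eta)/2)$.*

*(ii) Let $\eta=1$, and let $d$ vary arbitrarily. If $Na^3\to\lambda$, then $R_Q\to(1+2\sqrt{2\lambda})^{-2}$. If $Na^3\to\infty$, then $Na^3R_Q\to1/8$.*

For $d=1$ and $\eta=0$ we have $f=2a^2$. Hence Theorem 2.1 contains the quantum assertions of [12, Theorems 2.1 and 2.2] and supplies a rate for them.

The next two theorems concern one mode. Let $R_H$ be the minimax risk when every copy is heterodyned. Let $R_W$ be the minimax risk based on $N$ independent samples from the Wigner density of $\varrho$. Any protocol built from Gaussian ancillas, Gaussian unitaries and homodyne detection can be simulated from these samples, even if it is collective and adaptive [10]. Its maximum risk is therefore at least $R_W$.

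**Theorem 2.3** (Gaussian measurements). *Let $d=1$ and $a\to0$, let $\eta$ vary arbitrarily, and put $\Lambda=Nf^2/a^2$. If $\Lambda\to0$, then $R_W\to1$ and $R_H\to1$. If $\Lambda\to\infty$, then*

$$\Lambda R_W\longrightarrow4,\qquad \Lambda R_H\longrightarrow16.\tag{9}$$

For $\eta=1$ we have $\Lambda\sim16Na^4$. For $\eta=0$ we have $\Lambda=4Na^2$, which recovers the heterodyne assertions of [12].

Finally, let $R_1$ be the minimax risk over adaptive single-copy protocols. These measure the copies in turn, each by an arbitrary POVM that may depend on the earlier outcomes.

**Theorem 2.4** (Strict single-copy gap). *Let $d=1$ and fix $\eta<1$. If $a\to0$ and $Nf/2\to\lambda\in(0,\infty)$, then $\liminf R_1>\rho(\lambda)=\lim R_Q$.*

### 2.1 The attaining procedure

Write $b_{ri}$ for mode $i$ of copy $r$. On four copies define

$$\Phi_0=\sum_{i,j}\Bigl(b_{1i}^\dagger b_{2j}^\dagger b_{1i}b_{2j}+b_{1i}^\dagger b_{2j}^\dagger b_{1j}b_{2i}+b_{1i}^\dagger b_{1j}^\dagger b_{2i}b_{2j}-2\,b_{1i}^\dagger b_{2j}^\dagger b_{3i}b_{4j}\Bigr).\tag{10}$$

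The four terms have expectations $t^2$, $\|\Gamma\|^2$, $\|S\|^2$ and $-2x^2$, so $\Phi_0$ has expectation $F$. For $N\ge4$, let $U_N$ be the average of $\Phi_0$ over all ordered choices of four distinct copies.

The adjoint of each term in (10) is obtained by permuting copies, and each term conserves photon number. Hence $U_N$ is a direct sum of Hermitian matrices on the number sectors. Its moments are finite in every Gaussian state.

If $Nf<8a$, output zero. Otherwise $N\ge4$, since $f\le2a^2$. In that case measure $U_N$ and output

$$\widehat Y=\frac{kU_N+2f}{1+k},\qquad k=\sqrt{2Nf}.\tag{11}$$

Both coefficients are known before any copy is measured.

## 3 A scalar decision problem

Let $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ be the Hellinger distance. Suppose that a real decision $Y$ has laws $P_s$, indexed by an interval, with

$$H(P_s,P_{s'})\le\tfrac12\sqrt I\,|s-s'|.\tag{12}$$

A smooth classical family with Fisher information at most $I$ satisfies (12), as does every statistic computed from it.

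**Lemma 3.1** (Information inequality). *Assume (12). Let $g>0$ be continuously differentiable, and suppose $\mathbb E_s(Y-g(s))^2\le Rg(s)^2$ for all $s$, with $R<\infty$. Then $\mu(s)=\mathbb E_sY$ is locally Lipschitz and*

$$(\mu-g)^2+(\mu')^2/I\le Rg^2\quad\text{almost everywhere}.\tag{13}$$

*Proof.* For every real $z$, Cauchy–Schwarz gives

$$|\mu(s)-\mu(s')|\le H(P_s,P_{s'})\Bigl(\sqrt{\mathbb E_s(Y-z)^2}+\sqrt{\mathbb E_{s'}(Y-z)^2}\Bigr).$$

Taking $z=0$ proves the Lipschitz property. The variance of $Y$ is bounded by the continuous function $Rg^2-(\mu-g)^2$. Take $z=\mu(s)$, divide by $|s-s'|$, and let $s'\to s$ at a point where $\mu$ is differentiable. This gives (13). □

Let $h\ge0$ be a test function such that $hg$ vanishes at both ends of the interval and the integrals below converge. Integration by parts, pointwise Cauchy–Schwarz and (13) give

$$\int hg'=\int\bigl[h'(\mu-g)+h\mu'\bigr]\le\sqrt R\int g\sqrt{(h')^2+Ih^2}.\tag{14}$$

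If $g$ increases on $[0,w]$, we obtain two elementary bounds:

$$\sqrt R\ge\frac{\min_{[0,w]}g'}{g(w)(\sqrt I+\pi/w)},\qquad 1-\sqrt R\le\frac{2g(0)}{g(w)}+w\sqrt I.\tag{15}$$

The first is (14) with $h(s)=\sin(\pi s/w)$. For the second we may assume $R\le1$. Then (13) gives $\mu(w)\ge(1-\sqrt R)g(w)$, $\mu(0)\le2g(0)$ and $|\mu'|\le\sqrt I\,g(w)$.

**Lemma 3.2** (Quadratic target). *Let a locally Lipschitz function $\mu$ on $[0,\infty)$ satisfy (13) with $g(y)=1+y^2$ and $I=\kappa^2$, where $\kappa>0$. Then $R\ge(1+\kappa)^{-2}$. If equality holds, then $\mu(0)=1+\sqrt R$.*

*Proof.* Take $h(y)=y^{\kappa/2}e^{-\kappa y^2/4}$. Then

$$h'=\tfrac\kappa2(y^{-1}-y)h,\qquad \sqrt{(h')^2+\kappa^2h^2}=\tfrac\kappa2(y^{-1}+y)h.$$

Under the probability measure proportional to $h(y)\,dy/y$, the variable $y^2$ is gamma distributed with mean $1$ and variance $4/\kappa$. Thus (14) reads

$$2\le\sqrt R\cdot\tfrac\kappa2\bigl(4+4/\kappa\bigr)=2\sqrt R\,(1+\kappa).$$

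Equality here forces equality in the pointwise Cauchy–Schwarz step. Consequently

$$\mu-g=\sqrt R\,g\,\frac{h'}{\sqrt{(h')^2+\kappa^2h^2}}=\sqrt R\,(1-y^2)$$

almost everywhere, and at $y=0$ by continuity. □

## 4 The boundary experiment

### 4.1 The floor of the target

A unitary change of mode basis preserves $F$ and $\mathcal G$. We may therefore take $\alpha$ along the first basis vector $e_1$ whenever convenient.

**Lemma 4.1.** *The minimum $f$ is attained at a state with $t=a$. Moreover,*

$$0<f\le2a^2,\qquad F\ge f\,t^2/a^2\quad\text{on }\mathcal G,\tag{16}$$

$$a^2\psi_d(\eta)\le f\le a^2\psi_d(\eta)+4\eta^2a^3+2\eta^4a^4.\tag{17}$$

*If $\eta=1$, then $f=4a^3(1+O(a))$ uniformly in $d$.*

*Proof.* Pure loss with transmissivity $\theta=a/t$ sends $(\alpha,M,C)$ to $(\sqrt\theta\,\alpha,\theta M,\theta C)$. It preserves $x/t$ and multiplies $F$ by $\theta^2$. The slice $t=a$ of $\mathcal G$ is compact, so the minimum is attained there and the second part of (16) follows.

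By (4), $F=0$ would force $m=0$, $C=0$ and $S=0$, hence $t=0$. Thus $f>0$. One thermal mode of occupation $a$ gives $f\le2a^2$.

At a minimizer, $\operatorname{tr}\Gamma=a$ and $\Gamma_{11}\ge x$. Under these constraints, $\|\Gamma\|^2$ is least for the diagonal matrix $\Gamma_x$ whose first entry is $\max(x,a/d)$ and whose other entries are equal. Hence (3) gives

$$f\ge a^2+\|\Gamma_x\|^2-2x^2=a^2\psi_d(x/a).$$

The function $\psi_d$ decreases on $[0,1]$, because $\frac d{d-1}(y-1/d)_+\le y$ there. This proves the lower bound in (17).

For the upper bound, take

$$x=\eta a,\qquad \alpha=\sqrt x\,e_1,\qquad C=-xe_1e_1^T,\qquad \Gamma=\Gamma_x+x^2e_1e_1^T.$$

Then $M\succeq CC^*$, $S=0$ and $t=a+x^2$. The state lies in $\mathcal G$, and $F\le a^2\psi_d(\eta)+4ax^2+2x^4$.

Finally, let $\eta=1$. Then (17) gives $f\le4a^3+2a^4$. At a minimizer $am\le f$, so $x\ge a-6a^2$. By (3) and (4),

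$$f\ge|S_{11}|^2+4xM_{11}\ge(x-|C_{11}|)^2+\frac{4x|C_{11}|^2}{1+a}\ge\frac{4x^3}{1+a+4x},$$

where the last step minimizes over $|C_{11}|$. This is $4a^3(1-O(a))$. □

Corollary 2.2 follows from this lemma and Theorem 2.1.

### 4.2 Fluctuations of quadratic observables

Write $\operatorname{sd}$ for standard deviation in the state $\varrho$, and h.c. for the adjoint of the preceding term.

**Lemma 4.2.** *For a Hermitian matrix $A$, a symmetric matrix $D$ and a vector $\ell$,*

$$\begin{aligned}\operatorname{sd}(\beta^\dagger A\beta)&\le\|A\|_{\rm op}\sqrt{2m(1+m)},\\ \operatorname{sd}(\beta^T\overline D\beta+\text{h.c.})&\le\sqrt2\,(1+2m)\|D\|,\\ \operatorname{sd}(\ell^*\beta+\text{h.c.})&\le2\sqrt{1+m}\,|\ell|.\end{aligned}\tag{18}$$

*Proof.* By Wick's formula, the first variance is

$$\operatorname{tr}\bigl(A(\mathbb 1+M)AM\bigr)+\operatorname{tr}\bigl(ACA^T\overline C\bigr).$$

By (4), each term is at most $\|A\|_{\rm op}^2\,m(1+m)$.

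For $P=\beta^T\overline D\beta-\langle\beta^T\overline D\beta\rangle$, Wick's formula gives

$$\langle P^\dagger P\rangle=2\operatorname{tr}(\overline DMDM^T)\le2m^2\|D\|^2.$$

Replacing $M$ by $\mathbb 1+M$ gives $\langle PP^\dagger\rangle\le2(1+m)^2\|D\|^2$. Now use the triangle inequality for the seminorm $\langle X^\dagger X\rangle^{1/2}$. The third bound follows in the same way from $\ell^*M\ell\le m|\ell|^2$. □

Consider the squeezing orbit

$$\varrho_r=e^{-irG}\varrho\,e^{irG},\qquad G=\tfrac i2\bigl(\beta_1^{\dagger2}-\beta_1^2\bigr).$$

It fixes $\alpha$ and acts by $\beta_1\mapsto\beta_1\cosh r+\beta_1^\dagger\sinh r$. Purify $\varrho^{\otimes N}$ and subtract the mean from the generator. The purified curve then moves with speed $\sqrt N\operatorname{sd}(G)$. The Hellinger distance between the outcome laws of any POVM is at most the norm distance between purifications. By (18), every POVM therefore satisfies (12) in the parameter $r$, with

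$$I=2N(1+2m)^2,\tag{19}$$

where $m$ is evaluated at $r=0$.

### 4.3 The lower bound

Start the orbit at a minimizer of $F$, with $\alpha=\alpha_1e_1$. Choose the phase of the first mode so that $\Re C_{11}=0$, and put $v=M_{11}+\frac12$. Along the orbit,

$$M_{11}(r)=v\cosh2r-\tfrac12,\qquad C_{11}(r)=C_{11}+v\sinh2r,$$

and, for $j\ge2$,

$$M_{j1}(r)\pm C_{j1}(r)=e^{\pm r}(M_{j1}\pm C_{j1}).$$

Entries outside the first row and column are fixed.

Since $t(r)=a+v(\cosh2r-1)\ge a$ and $x$ is constant, $\varrho_r\in\mathcal G$ for every real $r$. Minimality therefore gives $F'(0)=0$.

Expanding (3), we have

$$F=t^2+\|M\|^2+\|C\|^2+2xM_{11}+2\Re(\overline\alpha_1^{\,2}C_{11}).$$

Up to an additive constant, $F(r)$ is the sum of the following four functions:

- $t(r)^2$;
- $\sum_{j\ge2}\bigl(e^{2r}|M_{j1}+C_{j1}|^2+e^{-2r}|M_{j1}-C_{j1}|^2\bigr)$;
- $2v\bigl(x\cosh2r+\Re(\overline\alpha_1^{\,2})\sinh2r\bigr)$;
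- $v^2\cosh4r-v\cosh2r$.

The first three are convex, the third because $|\Re(\overline\alpha_1^{\,2})|\le x$. Since $v\ge1/2$,

$$F''(r)\ge16v^2\cosh4r-4v\cosh2r\ge4v(4v-1)\ge2.\tag{20}$$

For $r\ge0$ it follows that $F'\ge0$ and $\bigl((F')^2-4F\bigr)'=2F'(F''-2)\ge0$. Thus $F'\ge2\sqrt{F-f}$.

Reparametrize the half-orbit by $y\ge0$, where $F=f(1+y^2)$. The last inequality says that $|r-r'|\le\sqrt f\,|y-y'|$. By (19) and $m\le a$, every decision satisfies (12) in the parameter $y$, with $I=\kappa^2$ and

$$\kappa=(1+2a)\sqrt{2Nf}.\tag{21}$$

Apply Lemmas 3.1 and 3.2 to $Y/f$. We obtain

$$R_Q\ge\bigl(1+(1+2a)\sqrt{2Nf}\bigr)^{-2}\ge\frac{\rho(Nf/2)}{(1+2a)^2},$$

which is the lower bound in (7).

## 5 Uniform attainment without a pilot

The leading part of the variance of $U_N$ will be $2\|S\|^2/N$. We first compare this quantity with the excess of the target over its floor.

### 5.1 Pair coherence and excess energy

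**Lemma 5.1.** *Every state in $\mathcal G$ satisfies*

$$\|S\|^2\le F-f+42\sqrt t\,F.\tag{22}$$

*Proof.* If $t\ge1$ or $F\ge t^{3/2}$, then $f\le2\sqrt t\,F$ by (16), and (22) follows from $\|S\|^2\le F$.

Otherwise put $\theta=\sqrt t<1$. We construct a nearby state with no pair coherence. Keep $\alpha$ and set

$$C'=C-S,\qquad M'=(1+\theta)(1+m)M+(1+\theta^{-1})SS^*.$$

By (4),

$$C'C'^*\preceq(1+\theta)CC^*+(1+\theta^{-1})SS^*\preceq M'.$$

So the new triple is physical. It belongs to $\mathcal G$ because $M'\succeq M$, and it has $S'=0$.

Let $\delta=\operatorname{tr}(M'-M)$. Then $\delta\le3\theta m+2\|S\|^2/\theta$. Since $\|S\|^2\le F<t^{3/2}$, we get $\delta\le5t$. The last inequality in (4) gives $t\delta\le3\theta F$.

Apply the first formula in (3) to the new state, using $\|\Gamma\|\le t$ and $\|M'-M\|\le\delta$. This yields

$$f\le F-\|S\|^2+4t\delta+2\delta^2\le F-\|S\|^2+14t\delta\le F-\|S\|^2+42\theta F.\qquad\square$$

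### 5.2 A dimension-free variance bound

**Lemma 5.2.** *For $N\ge4$ and every state in $\mathcal G$,*

$$N\operatorname{Var}U_N\le2(F-f)+c(\sqrt t+t^2)F+\frac{c\,(F+t^2+t^4)}N.\tag{23}$$

*Proof.* Equip polynomials in the mode operators with the form $\operatorname{Tr}(\varrho^{\otimes N}X^\dagger X')$. Partial expectations over individual copies are commuting orthogonal projections, so the Hoeffding decomposition applies [7].

Let $\Phi=U_4$, and let $\zeta_j$ be the squared norm of its canonical component on a given set of $j$ copies. Then

$$\operatorname{Var}U_N=\sum_{j=1}^4\binom4j^2\binom Nj^{-1}\zeta_j,\qquad \operatorname{Var}\Phi=\sum_{j=1}^4\binom4j\zeta_j.$$

For $j\ge2$ we have $\binom4j/\binom Nj\le16/N^2$. Hence

$$\operatorname{Var}U_N\le\frac{\operatorname{Var}L}N+\frac{16\langle\Phi^2\rangle}{N^2},\tag{24}$$

where $L$ is four times the first projection of $\Phi$.

*The first projection.* Averaging (10) over three copies shows that, up to a constant,

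$$L=b^\dagger Ab+(b^T\overline Sb+\text{h.c.})-4x(\alpha^*b+\text{h.c.}),\qquad A=2t\mathbb 1+2\Gamma.$$

Substitute $b=\alpha+\beta$. The terms proportional to $x\alpha$ cancel, and up to another constant,

$$L=\beta^\dagger A\beta+(\beta^T\overline S\beta+\text{h.c.})+(\ell^*\beta+\text{h.c.}),\qquad \ell=2(m\mathbb 1+M)\alpha+2S\overline\alpha.\tag{25}$$

Here $\|A\|_{\rm op}\le4t$. By (4), $tm\le F$ and $m,\|S\|\le\sqrt F$, so $|\ell|\le6\sqrt{tF}$. Lemma 4.2 now gives

$$\operatorname{sd}(L)\le\sqrt2\,\|S\|+21\sqrt{t(1+t)F}.$$

Squaring and using Lemma 5.1, we obtain $\operatorname{Var}L\le2(F-f)+c(\sqrt t+t^2)F$.

*The kernel.* Let $K$ be the total photon number of the four copies. Define $B\xi=(b_pb_q\xi)_{p,q}$, with $p,q$ running over all $4d$ modes. Then $B^\dagger B=K(K-1)$.

Apart from its numerical coefficient, each term of (10) has the form $B^\dagger OB$, where $O$ is a partial isometry acting on the index pair $(p,q)$. On the $n$-photon sector, $\Phi$ therefore has norm at most $5n(n-1)$. Writing $K^{(j)}$ for falling factorials,

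$$\langle\Phi^2\rangle\le25\langle K^2(K-1)^2\rangle=25\bigl\langle K^{(4)}+4K^{(3)}+2K^{(2)}\bigr\rangle.$$

Independence of the copies gives $\langle K^{(2)}\rangle=4F+12t^2$.

For $j=3,4$, expand the normally ordered moment $\langle K^{(j)}\rangle$ by Wick's formula. The number of terms does not depend on $d$. Each term is a product of closed chains, which are traces of products of $M$, $C$ and their conjugates, and open chains, which end in displacement vectors. A closed chain of length one is the trace of $M$. Every other chain is bounded by the product of the Hilbert–Schmidt norms of its factors.

By (4), a term with $i$ factors $C$ or $\overline C$ is thus at most

$$c\,[t(1+t)]^{i/2}\,t^{\,j-i}.$$

Each such factor pairs two annihilators or two creators. Hence $i\le2$ when $j=3$, and $i\le4$ when $j=4$. In every case the term is at most $c(t^2+t^4)$.

Therefore $\langle\Phi^2\rangle\le c(F+t^2+t^4)$, and (24) gives (23). □

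### 5.3 The upper bound

Suppose $Nf\ge8a$. The decision (11) has risk

$$\mathbb E(\widehat Y/F-1)^2=\frac{(F-2f)^2+2Nf\operatorname{Var}U_N}{(1+k)^2F^2}.$$

Insert (23). The leading terms combine exactly, since $(F-2f)^2+4f(F-f)=F^2$. For the remaining terms, (16) and $t\ge a$ give

$$\frac{f(\sqrt t+t^2)}F\le2\sqrt a,\qquad \frac{f^2(F+t^2+t^4)}{F^2}\le f+a^2+a^4\le4a^2.\tag{26}$$

Consequently

$$\sup_{\mathcal G}\mathbb E(\widehat Y/F-1)^2\le\frac1{(1+k)^2}\Bigl(1+c\sqrt a+\frac{ca^2}{Nf}\Bigr)\le\frac{1+c\sqrt a}{(1+k)^2}.$$

If $Nf<8a$, then $k<4\sqrt a$, and the zero decision has risk $1\le(1+24\sqrt a)(1+k)^{-2}$. This completes the proof of (7).

### 5.4 Sharpness of the remainder

Take $d=1$ and $\eta=1-2a$, with $a$ small. Put $x=\eta a$, $\alpha=\sqrt x$ and $m=2a^2$. The choice $C=-x$ is physical and attains the lower bound in (17). Hence $f=2(a^2-x^2)=8a^3(1-a)$.

Now take $C=-(x+\sqrt f)$ instead. This state is physical for small $a$, since $|C|^2\sim a^2$. It has $F=2f$.

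Follow its squeezing orbit generated by $-G$, for $r\ge0$. Then

$$m(r)+\tfrac12=(m+\tfrac12)\cosh2r+|C|\sinh2r,\qquad |C(r)|=|C|\cosh2r+(m+\tfrac12)\sinh2r.$$

The occupation increases, so this half-orbit stays in $\mathcal G$. Differentiating $F=(|C|-x)^2+2t^2-2x^2$ gives $F'(0)\ge2\sqrt f+8ax$.

Fix $a$ and apply the first bound in (15), with (19) and $w=N^{-1/4}$. As $N\to\infty$ we have $\rho(Nf/2)\sim1/(2Nf)$, and so

$$\liminf_{N\to\infty}\frac{R_Q}{\rho(Nf/2)}\ge\frac{(1+4ax/\sqrt f)^2}{(1+4a^2)^2}.$$

As $a\to0$, the right side is $1+(2\sqrt2+o(1))\sqrt a$. This finishes the proof of Theorem 2.1.

## 6 Restricted measurements

In this section $d=1$, so $F=2t^2+|S|^2-2x^2$.

### 6.1 Collapse and sharp constants for Gaussian records

Both records in Theorem 2.3 consist of independent complex Gaussian variables $Z$ with

$$\mathbb EZ=\alpha,\qquad \mathbb E|Z-\alpha|^2=m+\sigma,\qquad \mathbb E(Z-\alpha)^2=C.$$

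Heterodyne has $\sigma=1$, and Wigner sampling has $\sigma=1/2$.

*Lower bounds.* Start from a minimizer of $F$ and replace $m$ by $m+s$, where $s\ge0$. The path stays in $\mathcal G$, and its target is $g(s)=f+4as+2s^2$. The real covariance matrix of $Z$ has eigenvalues $(m+s+\sigma\pm|C|)/2$. Since $|C|\le\sqrt{a(1+a)}$, the total Fisher information satisfies

$$\frac N2\sum_\pm(m+s+\sigma\pm|C|)^{-2}\le\frac N{\sigma^2}(1+o(1)),$$

uniformly in $s$.

Put $w=(f/a)\Lambda^{-1/4}$, so that $w\sqrt N=\Lambda^{1/4}$.

If $\Lambda\to0$, then $g(0)/g(w)\le\Lambda^{1/4}/4$. The second bound in (15) shows that the minimax risk has lower limit at least one, and the zero decision attains one.

If $\Lambda\to\infty$, then $g(w)/f\to1$, because $f\le2a^2$. The first bound in (15) shows that the minimax risk is at least $(16\sigma^2+o(1))/\Lambda$.

*Upper bound.* Use the classical U-statistic obtained by symmetrizing the unbiased kernel

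$$2(|Z_1|^2-\sigma)(|Z_2|^2-\sigma)+\overline Z_1^{\,2}Z_2^2-2\overline Z_1\overline Z_2Z_3Z_4.$$

The symmetrized kernel is real and has second moment at most $c(1+t)^4$. Put $\xi=Z-\alpha$ and $v=m+\sigma$. Up to a constant, four times its first projection is

$$4t|\xi|^2+2\Re(\overline S\xi^2)+2\Re(\overline\ell\xi),$$

with $\ell$ as in (25). Gaussian moments give the variance

$$V=16t^2(v^2+|C|^2)+4v^2|S|^2+4\Re(\overline S^{\,2}C^2)+32tv\,\Re(\overline SC)+2v|\ell|^2+2\Re(\overline\ell^{\,2}C).$$

Use $0\le v-\sigma\le t$, $|C|^2\le t(1+t)$, $|\ell|^2\le36tF$ and $2t|S|\le t^2+F$, together with Lemma 5.1. We find

$$V\le\sigma^2\bigl[16t^2+4(F-f)\bigr]+c(\sqrt t+t^2)(t^2+F).\tag{27}$$

Let $z=f/F\in(0,1]$. By (16),

$$\frac{f^2[16t^2+4(F-f)]}{F^2}\le16a^2z+4fz(1-z)\le16a^2,\qquad \frac{f(t^2+F)}F\le3a^2.$$

Together with (26), these give $f^2V/F^2\le16\sigma^2a^2(1+c\sqrt a)$. Also $f^2(1+t)^4/F^2\le16$, again by (16).

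The classical form of (24) therefore bounds the maximum relative risk by

$$\frac{16\sigma^2(1+c\sqrt a)}\Lambda+\frac c{N^2f^2}.$$

The last term equals $c/(\Lambda Na^2)$. It is $o(1/\Lambda)$ when $\Lambda\to\infty$, because $Na^2\ge\Lambda/4$. This proves Theorem 2.3.

### 6.2 The single-copy gap

The proof of Theorem 2.4 has two ingredients. A nearly minimax decision must be nearly deterministic at the minimizer. Single-copy measurements then force it to be nearly deterministic elsewhere on the orbit.

Assume the hypotheses of the theorem, so that $f\asymp a^2$ and $Na^2=O(1)$. Use the half-orbit of Section 4.3, indexed by $y$. Implied constants in this subsection may depend on $\eta$, $\lambda$ and $y$.

**Lemma 6.1.** *Fix $y$. For all small $a$, every single-copy POVM has outcome laws satisfying $\chi^2(P_y\,\|\,P_0)=O(a^2)$, uniformly in the POVM.*

*Proof.* The minimizer has $(1-\eta)a\le m\le a$ and $|C|\le x+\sqrt f\le3a$. It is therefore obtained by displacing and squeezing a thermal state $\tau$ of occupation

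$$\nu=\sqrt{(m+\tfrac12)^2-|C|^2}-\tfrac12\asymp a,$$

with squeezing parameter $O(a)$. Undo this Gaussian unitary.

Since $r\le\sqrt f\,y=O(a)$, the state at $y$ becomes a centered state $\omega$ obtained from $\tau$ by a Bogoliubov transformation within $O(a)$ of the identity. Its parameters satisfy $t_\omega=\nu+O(a^2)$ and $|C_\omega|=O(a)$.

Work in the number basis. Let $p_j=\nu^j/(1+\nu)^{j+1}$ and $\Delta=\omega-\tau$. We use the bound

$$\chi^2(P_y\,\|\,P_0)\le\sum_{j,l}\frac{2|\Delta_{jl}|^2}{p_j+p_l},\tag{28}$$

which follows from the argument of Braunstein and Caves [1]. Indeed, suppose the right side is finite and put $T_{jl}=2\Delta_{jl}\sqrt{p_l}/(p_j+p_l)$. Then $\Delta=\frac12(T\tau^{1/2}+\tau^{1/2}T^\dagger)$, and $\|T\|^2$ equals the right side of (28). For each POVM element $E$,

$$|\operatorname{Tr}E\Delta|^2\le\operatorname{Tr}(E\tau)\operatorname{Tr}(ETT^\dagger).$$

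Summing over any finite partition of the outcomes proves (28).

The photon-number generating function of $\omega$ is

$$\sum_j\omega_{jj}z^j=\bigl[(1+t_\omega(1-z))^2-|C_\omega|^2(1-z)^2\bigr]^{-1/2}.$$

Its first two coefficients give $\Delta_{00}=O(a^2)$ and $\Delta_{11}=O(a^2)$. Parity gives $\Delta_{01}=0$. The terms of (28) with $j,l\le1$ thus sum to $O(a^3)$.

For a sufficiently large constant $q\ge1$, the generating function is analytic and bounded by $2$ on $|z|\le1/(qa)$. Hence $\omega_{jj}\le2(qa)^j$. Enlarging $q$, we also have $\frac12(a/q)^j\le p_j\le(qa)^j$.

Positivity of $\omega$ now gives $|\Delta_{jl}|^2\le4(qa)^{j+l}$. For $j\le l$, therefore, $|\Delta_{jl}|^2/p_j\le8(q^3a)^l$. These bounds sum to $O(a^2)$ over $j\le l$ and $l\ge2$. □

*Proof of Theorem 2.4.* Write $\rho=\rho(\lambda)<1$ and suppose that $\liminf R_1\le\rho$. Along a subsequence there are adaptive single-copy decisions $Y_n$ with maximum risks at most $R_n$, where $R_n\to\rho$.

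Put $\mu_n(y)=\mathbb E_y(Y_n/f)$. By Section 4.3, these functions satisfy (13) with $g=1+y^2$, $R=R_n$ and $I=\kappa_n^2$, where $\kappa_n\to2\sqrt\lambda$ by (21).

They are locally uniformly bounded and equi-Lipschitz, so a further subsequence converges locally uniformly to some $\mu$. The inequality

$$|\mu_n(y_2)-\mu_n(y_1)|\le\kappa_n\int_{y_1}^{y_2}\sqrt{R_ng^2-(\mu_n-g)^2}\,dy$$

passes to the limit. Thus $\mu$ satisfies (13) with $R=\rho$ and $I=4\lambda$. The equality case of Lemma 3.2 gives $\mu(0)=1+\sqrt\rho$. It follows that

$$\operatorname{Var}_0(Y_n/f)\le R_n-(\mu_n(0)-1)^2\longrightarrow0.$$

So $Y_n/f\to1+\sqrt\rho$ in probability at $y=0$.

Now fix $y>0$. The likelihood ratio of the full adaptive record is a product of $N$ conditional likelihood ratios. By Lemma 6.1, its second moment at $y=0$ is at most $(1+O(a^2))^N=O(1)$. By Cauchy–Schwarz, events whose probability vanishes at $0$ also have vanishing probability at $y$.

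Hence $Y_n/f\to1+\sqrt\rho$ in probability at $y$ as well, and Fatou's lemma gives

$$\rho\ge\Bigl(1-\frac{1+\sqrt\rho}{1+y^2}\Bigr)^2.$$

Letting $y\to\infty$ contradicts $\rho<1$. □

## 7 Consequences and limits

At low brightness, the number of modes and the allowed displacement affect the leading quantum risk only through the floor $f$. For one mode, the high-information limits are as follows. The last row applies when $Na^4\to\infty$, and the others when $Na^2\to\infty$.

| Displacement | $f$ | $R_Q$ | $R_H$ | $R_H/R_Q$ |
|---|---|---|---|---|
| none | $2a^2$ | $\dfrac1{4Na^2}$ | $\dfrac4{Na^2}$ | $16$ |
| fixed $\eta<1$ | $2(1-\eta^2)a^2$ | $\dfrac1{4(1-\eta^2)Na^2}$ | $\dfrac4{(1-\eta^2)^2Na^2}$ | $\dfrac{16}{1-\eta^2}$ |
| unrestricted | $4a^3$ | $\dfrac1{8Na^3}$ | $\dfrac1{Na^4}$ | $\dfrac8a$ |

In these regimes, no Gaussian protocol improves on heterodyne by more than a factor of four asymptotically.

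Two conclusions are new even in the centered single-mode model of [12]. The critical curve can be attained without estimating the occupation, because the known floor supplies the offset. It cannot be attained by measuring the copies one at a time.

The remainder in Theorem 2.1 is informative only for small $a$. Theorems 2.3 and 2.4 are proved for one mode. We have not determined the heterodyne risk at finite positive $\Lambda$, the size of the single-copy gap, or whether that gap persists when $\eta=1$.

## References

[1] S. L. Braunstein and C. M. Caves, *Statistical distance and the geometry of quantum states*, Phys. Rev. Lett. **72** (1994), 3439–3443.

[2] S. Chen, A. A. Mele, F. A. Mele and J. Preskill, *When are bosonic Gaussian states classical to learn?*, arXiv:2609.26705 (2026).

[3] S. Chen, F. A. Mele, M. Fanizza, A. Li, Z. Mann, H.-Y. Huang, Y. Chen and J. Preskill, *What resources are needed for optimal learning of bosonic Gaussian states?*, arXiv:2603.18136 (2026).

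[4] A. Dasgupta, N. A. Warsi and P. Chatterjee, *Cramér–Rao efficiency and concentration bounds for quantum U-statistics*, arXiv:2609.08745 (2026).

[5] J. W. Gardner, T. Gefen, S. A. Haine, J. J. Hope, J. Preskill, Y. Chen and L. McCuller, *Stochastic waveform estimation at the fundamental quantum limit*, PRX Quantum **6** (2025), 030311.

[6] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli **1** (1995), 59–79.

[7] M. Guţă and C. Butucea, *Quantum U-statistics*, J. Math. Phys. **51** (2010), 102202. arXiv:1004.2452.

[8] J. L. Hodges, Jr. and E. L. Lehmann, *Some applications of the Cramér–Rao inequality*, Proc. Second Berkeley Symposium on Mathematical Statistics and Probability (1951), 13–22.

[9] M.-A. Lemonde, N. Didier and A. A. Clerk, *Antibunching and unconventional photon blockade with Gaussian squeezed states*, Phys. Rev. A **90** (2014), 063824. arXiv:1410.6510.

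[10] A. Mari and J. Eisert, *Positive Wigner functions render classical simulation of quantum computation efficient*, Phys. Rev. Lett. **109** (2012), 230503.

[11] R. Rubin, *Entangled measurements are necessary for optimal tomography of mixed fermionic Gaussian states and of bosonic Gaussian states near the vacuum*, arXiv:2609.23189 (2026).

[12] S. Schubr, *Exact low-brightness minimax risk for quartic Gaussian energy*, Luminary Oddities (November 1, 2026).

[13] S. Schubr, *Optimal unbiased Gaussian quantum estimation and the cost of unknown squeezing*, Luminary Oddities (2026), as cited in [12].

[14] E. H. Young, *The augmented van Trees inequality*, arXiv:2603.04686 (2026).
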